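# Sound Answer Subsumption beyond Matroids: With Unrestricted Guards, Polynomial Multiplicities Suffice and Constant Ones Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer subsumption keeps only the best answer for each key of a table. For minimising a sum of weights, it is known to be sound in dynamic programming and on matroids. We ask which other problems have a program with small tables that is sound in the least fixed-point sense of Vandenbroucke et al. Our programs may apply arbitrary tests to stored solutions, but these tests never see the weights. We count derived answers, not the time spent in tests.

We show that no structure is needed. Every nonempty family of subsets of $n$ items has such a program that is sound for all real weights and derives polynomially many answers, each a multiset of polynomial size. Consequently, every 0/1-polytope is a Minkowski summand of a lattice polytope with polynomially bounded coordinates and vertex degrees. Repeating items is essential. For every constant $M$, there are knapsack constraints for which every sound program of this kind derives $2^{n^{\Omega(1)}}$ answers if its final answers use each item at most $M$ times.

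## 1 Introduction

Tabling with answer subsumption lets a Prolog system discard all answers but the best one for each value of the index arguments (Guo and Gupta 2004; Swift and Warren 2012). Vandenbroucke et al. (2016) showed that this can change the meaning of a program. They defined when the greedy strategy is correct, gave a sufficient condition that expresses the principle behind dynamic programming, and proposed to study the strategy through matroids and greedoids.

The following program shows why matroids are relevant.

```prolog
:- table p(+,min).
p(0, 0-[]).
p(K1, C1-[X|Xs]) :- p(K, C-Xs), next(Xs, X), cost(X, D),
                    K1 is K+1, C1 is C+D.
```

Here `cost/2` consults the weights, and the *guard* `next/2` does not. Suppose that `next/2` offers every item that can be added to `Xs` within a given independence system. Then the table keeps a cheapest independent set of each size, for all weights, exactly when the system is a matroid (Rado 1957; Edmonds 1971).

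Both sources of soundness have limits. Travelling salesperson tours do not form a matroid, and pure dynamic programs for them have exponential size (Jerrum and Snir 1982). However, a tabled program may combine the two techniques, and may table auxiliary problems of any kind. Which problems have *some* sound program with small tables?

This paper shows that the answer depends on how often a stored answer may use the same item. We consider programs whose guards cannot see the weights.

- **With polynomially many repetitions, every 0/1 linear minimisation problem has one** (Theorem 3.2). The program above suffices, if `next/2` may offer a polynomial number of multisets of polynomial size.
- **With a constant number of repetitions, some knapsack problems have none** (Theorem 4.1). This bound is unconditional and allows arbitrary recursion and arbitrary guards.

As in the Rado–Edmonds theorem, the guard depends on the problem and its running time is not counted. The first result therefore says what soundness permits, and does not give a fast algorithm. For tours, its guard can be made to run in polynomial time if and only if $\mathrm P=\mathrm{NP}$ (Corollary 3.6).

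## 2 Background: Soundness for Weighted Programs

### 2.1 Weight-Oblivious Programs

A *problem* is a nonempty set $F\subseteq\{0,1\}^n$, where $n\ge2$. Given weights $w\in\mathbb R^n$, we want to minimise $w\cdot x$ over $F$.

A *weight-oblivious program* has a totally ordered set of *witnesses* and a set of ground rules $a\leftarrow a_1,\dots,a_r$ on them, with $r\ge0$. Each witness $a$ has a *key* and a *usage vector* $\mathrm{use}(a)\in\mathbb N^n$. None of this depends on $w$. Guards are absorbed into the choice of ground rules, so they are unrestricted.

The *cost* of $a$ is $w\cdot\mathrm{use}(a)$. Among witnesses with the same key, $a$ *beats* $a'$ if it is cheaper, or if the costs are equal and $a$ comes first. This is the `min` mode on terms `Cost-Witness`.

### 2.2 Least Fixed-Point Semantics

A *table* $t$ holds at most one witness for each key. We write $t\preceq t'$ if every entry of $t$ is equalled or beaten by an entry of $t'$. Let $\mathrm{Cons}(t)$ be the set of heads of rules whose bodies consist of entries of $t$. This set does not depend on $w$. The table $t$ is a *fixed point* if it consists of the best member of $\mathrm{Cons}(t)$ for each key that occurs there.

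The *correct table* $t_w$ holds the best witness of the least Herbrand model for each key that occurs in that model. The program is *sound* at $w$ if $t_w$ exists and is the $\preceq$-least fixed point. This is the definition of correctness of Vandenbroucke et al. (2016), applied to their greedy strategy.

A program *solves* $F$ for a set of weights if, for each such $w$, it is sound and the entry of $t_w$ at a designated output key has a minimiser over $F$ as its usage vector. We use two measures, each maximised over these weights:

- The *load* is $|\mathrm{Cons}(t_w)|$. It counts the answers that bottom-up evaluation derives from the final table, and it bounds the number of entries.
- The *multiplicity* is the largest coordinate of the usage vector of an entry of $t_w$.

**Example 1.** In the usual shortest-path program, the keys are pairs of nodes, and a witness records the multiset of edges of a walk. Break ties lexicographically. For positive weights the program is sound. It has multiplicity 1, since a cheapest walk repeats no edge.

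**Example 2.** For a matroid, take the independent sets as witnesses, ordered lexicographically, and their sizes as keys. The rules add one item. This program is sound, with load $O(n^2)$ and multiplicity 1.

## 3 Sound Programs for Arbitrary Problems

### 3.1 Subproblems with Short Lists

Call $w$ *generic* if its coordinates are linearly independent over $\mathbb Q$. A generic $w$ has a unique minimiser $\mathrm{opt}_w(S)$ on every nonempty finite $S\subseteq\mathbb Z^n$. Given such sets $S_1,\dots,S_K$, define the *list*

$$\mathrm{Next}(x_1,\dots,x_{k-1})=\{\mathrm{opt}_w(S_k): w\text{ is generic and }\mathrm{opt}_w(S_i)=x_i\text{ for all }i<k\}.$$

It holds the candidates for the $k$-th optimum that the earlier optima leave open.

**Theorem 3.1 (Short Lists).** *For every problem $F\subseteq\{0,1\}^n$ there are nonempty sets $S_1,\dots,S_K\subseteq\{0,\dots,W\}^n$ with $S_K=F$ such that every list has at most $D$ elements. Here $K,W=O(n^{21})$ and $D=O(n^7)$, with constants independent of $F$.*

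**Theorem 3.2.** *Every problem $F\subseteq\{0,1\}^n$ is solved, for all $w\in\mathbb R^n$, by a weight-oblivious program whose load and multiplicity are bounded by a fixed polynomial in $n$. The program has a unique fixed point, which bottom-up iteration reaches after deriving polynomially many answers.*

*Proof.* Use the program from the introduction, with $\mathrm{Next}$ as `next/2` and $w\cdot X$ as the cost of $X$. The witnesses with key $k$ are the tuples in $S_1\times\dots\times S_k$, ordered lexicographically. The usage vector of a tuple is its sum. Add a rule that copies the last component of a tuple with key $K$ to the output key.

Fix $w$, and let $x_k$ be the lexicographically first minimiser over $S_k$. A suitable small perturbation of $w$ is generic and has all the $x_k$ as its optima. Hence $x_k\in\mathrm{Next}(x_1,\dots,x_{k-1})$, and $(x_1,\dots,x_k)$ is derivable. It is the best of all witnesses with key $k$, because its components can be minimised separately.

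So $t_w$ consists of these tuples and the output $x_K$. By induction on $k$, it is the only fixed point, and iteration from the empty table fills in one entry per round. At most $KD+2$ distinct answers are derived, and the multiplicity is at most $KW$. ∎

We now construct the sets $S_k$. The idea is to optimise over increasingly dense random samples. The optima of the sparse samples reveal $w$ approximately, and this should leave few candidates in the next sample. The obstacle is that exponentially many solutions may be nearly tied. We therefore sample sums of solutions, under a measure that varies slowly with the cost for every $w$ at once. The remaining proofs are in the appendix.

### 3.2 Bundles

Write $\hat u=(u,1)$. A set $\sigma\subseteq F$ is *dissociated* if distinct subsets of $\{\hat a:a\in\sigma\}$ have distinct sums. Then $2^{|\sigma|}\le(|\sigma|+1)^{n+1}$, so there is a power of two $s=O(n\log n)$, with $s\ge2$, that bounds the size of every dissociated set.

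We say that $\sigma$ *spans* $u$ if $\hat u=\sum_{a\in\sigma}\epsilon(a)\hat a$ with all $\epsilon(a)\in\{-1,0,1\}$. In that case $\sum_a\epsilon(a)=1$. If $\sigma$ is dissociated and does not span $u\in F$, then $u\notin\sigma$ and $\sigma\cup\{u\}$ is dissociated.

Put $q=1+1/s$, and let $b$ be the least integer with $\lambda:=2^{-n-2}q^b\ge84s^2$. Since $q^s\ge2$, we have $b=O(ns)$. Define

$$m=2bs+1,\qquad\gamma=1+1/m,\qquad g(i)=2^{-n-2}q^{\min(i,b)}\quad(i\ge1).$$

Thus $g$ is nondecreasing, $g(i+1)\le q\,g(i)$, $g(2)\le2^{-n}$, and $g(i)=\lambda$ for $i\ge b$.

A *bundle* is a function $c:F\to\mathbb N$ with dissociated support and $\sum_uc(u)=m$. Its *vector* and its *mass* are

$$\bar c=\sum_uc(u)\,u,\qquad\mu(c)=\prod_{u\in\operatorname{supp}c}g(c(u)).$$

Let $w$ be generic and $v=\mathrm{opt}_w(F)$. The *height* of $u\in F$ is $\mathrm{ht}(u)=w\cdot(u-v)\ge0$, and that of a bundle is $\mathrm{ht}(c)=\sum_uc(u)\,\mathrm{ht}(u)$. Let $\mathrm{Cap}(h)$ be the set of bundles of height at most $h$, and let $N(h)$ be its mass. Note that $N(0)=\lambda$. A bundle is *$h$-complete* if its support spans every $u\in F$ of height at most $h/m^2$. We add a subscript $w$ when needed.

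**Lemma 3.3.** *Let $C=42$. For every generic $w$ and $h\ge0$:*

*(a) $N(\gamma h)\le C\,N(h)$;*

*(b) the $h$-complete bundles in $\mathrm{Cap}(h)$ have mass at least $N(h)/2$.*

### 3.3 Samples and Probes

The total mass $\mu_{\rm all}$ of all bundles is at most $(2^n(m+1)\lambda)^s$. Use this bound to choose an integer $j_0=-O(ns)$ with $2^{j_0}\mu_{\rm all}\le1/2$. Let $j_1$ be the least integer with $2^{j_1}\lambda\ge1$. The integers from $j_0$ to $j_1$ are called *stages*.

**Lemma 3.4.** *There are $B,\rho=O(n^2\log n)$, with $B\ge2$, and $\rho$ sets of bundles per stage, called samples, such that the following hold for every generic $w$ and $h\ge0$.*

*(a) If $2^jN(h)\ge B$, every sample of stage $j$ meets $\mathrm{Cap}(h)$.*

*(b) If $2^jN(h)\le C^3B$, every sample of stage $j$ has at most $2C^3B$ members in $\mathrm{Cap}(h)$.*

*(c) For some stage $j$ with $2^jN(\gamma h)\le1/2$, some sample of that stage has exactly one member in $\mathrm{Cap}(\gamma h)$. This member lies in $\mathrm{Cap}(h)$ and is $h$-complete.*

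*(d) The samples of stage $j_1$ contain all bundles with a one-element support.*

Next we make the optima reveal how $w$ behaves on the support of a bundle. Put $R=2sm^4$ and $L=(m+1)R$. List the support of $c$ lexicographically as $a_1,\dots,a_s$, repeating the last element if necessary. A *probe* is a tuple $\pi=(i,i',i'',r)$ of integers with $1\le i,i',i''\le s$ and $0\le r\le R$. For a nonempty sample $T$, define

$$z_\pi(c)=R\,a_i-(R-r)\,a_{i'}-r\,a_{i''},\qquad S(T,\pi)=\{L\bar c\pm z_\pi(c):c\in T\}.$$

Every point of $S(T,\pi)$ is a sum of $Lm$ members of $F$. The sets of Theorem 3.1 are all the $S(T,\pi)$, in order of increasing stage, followed by $F$.

### 3.4 Consequences

**Corollary 3.5.** *For every 0/1-polytope $P\subseteq\mathbb R^n$ there is a lattice polytope $P'$ such that the coordinates of $P+P'$, and the number of edges at each of its vertices, are bounded by a fixed polynomial in $n$.*

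Small coordinates force the sum to depend on $P$. A lattice polytope with all 0/1-polytopes as summands needs a vertex for each chamber of the hyperplanes with normals in $\{-1,0,1\}^n$. There are $2^{\Omega(n^2)}$ chambers (Muroga 1971), so its coordinates are exponentially large.

**Corollary 3.6.** *Let $F$ range over the sets of tours of complete graphs. The guard in Theorem 3.2 can be chosen to enumerate its lists in polynomial time, uniformly in $n$, if and only if $\mathrm P=\mathrm{NP}$.*

## 4 Programs of Bounded Multiplicity

Examples 1 and 2 store sets, whereas Theorem 3.2 stores multisets. This difference cannot be removed.

**Theorem 4.1.** *For every $M\ge1$ there is an $\varepsilon>0$ with the following property. For infinitely many $n$, there is a knapsack problem $F=\{y\in\{0,1\}^n:\alpha\cdot y\ge\beta\}$ such that every weight-oblivious program that solves $F$ for all positive weights, with multiplicity at most $M$, has load at least $2^{n^\varepsilon}$.*

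### 4.1 Soundness Forces Answers

**Lemma 4.2.** *Let a program be sound at $w_1,\dots,w_N$, where $N\ge2$, and at their pairwise midpoints. Suppose that $t$ is the correct table at every midpoint but at no $w_i$. Then $|\mathrm{Cons}(t)|\ge N$.*

*Proof.* The table $t$ is a fixed point at the midpoints. If no member of $\mathrm{Cons}(t)$ beats an entry of $t$ at $w_i$, then $t$ is also a fixed point at $w_i$. Soundness gives $t_{w_i}\preceq t$. As the entries of $t$ are derivable, also $t\preceq t_{w_i}$, which contradicts $t\ne t_{w_i}$.

So for each $i$, some member of $\mathrm{Cons}(t)$ beats an entry of $t$ at $w_i$. No member does so for two indices, since it would then do so at their midpoint. ∎

### 4.2 A Hard Knapsack

From here on, and in Appendices A.5–A.7, we reuse the letters of Section 3. Fix the constants

$$r=2M,\qquad\tau=5r+10,\qquad k_0=2r^2+3r+2\tau+1,\qquad k=(r+1)k_0,$$

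and let $d$ be large. The items are the pairs $(S,\varphi)$, where $S\subseteq\{1,\dots,d\}$ has size $k$ and $\varphi:\{0,1\}^S\to\{0,1\}$. Thus $n=\Theta(d^k)$.

For $x\in\{0,1\}^d$, let $\chi(x)\in\{0,1\}^n$ have the coordinates $\varphi(x|_S)$. Every monomial of degree at most $k$ is an item. Hence each polynomial $f$ of that degree has a weight vector $w_f$ with $w_f\cdot\chi(x)=f(x)$ for all $x$.

Let $V$ be the span of the differences $\chi(x)-\chi(x')$. The all-ones vector lies in $V^\perp$, since each $x$ satisfies half of the predicates. So we can choose a positive integer vector $\alpha\in V^\perp$ with $\alpha\cdot z\ne0$ for all $z\in\{-M,\dots,M\}^n\setminus V$. Let $\beta$ be the common value of $\alpha\cdot\chi(x)$. This defines $F$.

**Proposition 4.3.** *Let $A_1=F$, and let $A_2,\dots,A_K$ be nonempty subsets of $\{0,\dots,M\}^n$, with $K\le2^{\sqrt d}$. There are $2^{\Omega(d)}$ positive weight vectors such that:*

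*(a) on each $A_\kappa$, all their pairwise midpoints have the same unique minimiser;*

*(b) on $F$, the vectors themselves have unique and pairwise distinct minimisers.*

The idea is to hide exponentially many nearly optimal solutions in a place that none of the optima depends on.

*Proof of Theorem 4.1.* The set of keys with an entry in $t_w$ does not depend on $w$. If it has more than $2^{\sqrt d}$ elements, then so does $\mathrm{Cons}(t_w)$.

Otherwise, let $A_1=F$ stand for the output key. For each other key $\kappa$, let $A_\kappa$ consist of the usage vectors of its entries over all positive $w$. The usage vector of $t_w(\kappa)$ minimises $w$ over $A_\kappa$, and it determines the entry: this is the first derivable witness with that key and vector.

By Proposition 4.3(a), all midpoints therefore have the same correct table $t$. By (b), at most one of the vectors themselves has correct table $t$. Lemma 4.2 gives load $2^{\Omega(d)}$. In both cases we can take $\varepsilon=1/(3k)$. ∎

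## 5 Related Work

**Answer Subsumption.** The sufficient condition of Vandenbroucke et al. (2016) and the pre-mappability of Zaniolo et al. (2017) concern a given program. Our results concern all sound weight-oblivious programs for a given problem, whether or not they satisfy these conditions.

**Dynamic Programming and Greedy Algorithms.** Helman et al. (1993) characterise the set systems on which adding one best item at a time is always optimal. Lower bounds for pure dynamic programming (Jerrum and Snir 1982) do not allow guards on witnesses, and they already apply to spanning trees (Jukna and Seiwert 2019), which Example 2 solves. Alekhnovich et al. (2011) prove knapsack lower bounds in a different model, in which items are read one at a time. With a single key, Lemma 4.2 is essentially the exact-neighbourhood argument of Savage et al. (1976). The new difficulty in Theorem 4.1 is that arbitrary auxiliary problems may be tabled.

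**Decision Trees.** The closest earlier results are those of Meyer auf der Heide (1984), Kane et al. (2019) and Cohen-Addad et al. (2025). The last of these finds the optimum of any $F$ with $\tilde O(n^2)$ comparisons between members of $F$. A decision tree chooses its comparisons adaptively, whereas a sound table entry must be optimal over a set fixed in advance. Theorem 4.1 shows that this matters: small sound tables cannot always make do with members of $F$.

**Polytopes.** Hertrich and Loho (2024) ask for a $P'$ such that both $P'$ and $P+P'$ have small extended formulations. For 0/1-polytopes, one exists when optimisation over $P$ takes polynomial time (arXiv:2612.21167), but not for most matroid polytopes (Black et al. 2026). Corollary 3.5 bounds degrees and coordinates instead, and holds for all 0/1-polytopes.

**Techniques.** Our use of dissociated sets adapts the pigeonhole argument of Kane et al. (2019). The sampling draws on Haussler and Welzl (1987) and Clarkson (1995), and isolation by sampling at all rates is due to Valiant and Vazirani (1986). The lower bound uses a theorem of Frankl and Rödl (1987).

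## 6 Conclusion and Future Work

With unrestricted weight-oblivious guards, soundness and polynomial tables impose no structure on a 0/1 linear optimisation problem, provided that answers may be multisets of polynomial size. Constant multiplicity does impose a restriction. A matroid-like theory of this model must therefore restrict the multiplicities further, or restrict the guards.

We do not know where the transition lies between constant and polynomial multiplicity, and our polynomials have large degree. We also do not know whether every polynomial-time problem admits polynomial-time guards with polynomial multiplicity. Finally, Theorem 4.1 relies on the least fixed-point definition of soundness. It does not cover programs that have a wrong fixed point but avoid it when started from the empty table.

## Appendix A: Proofs and Calculations

We write $\mathbf 1_u$ for the function that is 1 at $u$ and 0 elsewhere.

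### A.1 Proof of Lemma 3.3

**(a)** We map each bundle $c$ to a lower bundle $c'$. Let $u$ be the highest element of its support, so that $\mathrm{ht}(u)\ge\mathrm{ht}(c)/m$. Put $c^-=c-\mathbf 1_u$ and $\sigma=\operatorname{supp}c^-$.

1. If $\sigma$ spans $v$, put $c'=c^-+\epsilon$, where $\epsilon$ is a representation of $v$ that is fixed in advance for each $\sigma$.
2. Otherwise, choose $a$ with $c^-(a)\ge(m-1)/s=2b$, and put $c'=c^--b\mathbf 1_a+(b+1)\mathbf 1_v$.

In both cases $c'$ is a bundle, and $\mathrm{ht}(c')\le\mathrm{ht}(c)-\mathrm{ht}(u)\le\mathrm{ht}(c)/\gamma$. It remains to show that the preimages of a given $c'$ have mass at most $42\mu(c')$.

In case 1, let $Z=\operatorname{supp}c\setminus\operatorname{supp}c'$. The set $Z$ determines $\operatorname{supp}c$ and hence $u$. One more bit, saying whether $c(u)=1$, determines $\sigma$, $\epsilon$ and $c$. Since $c\le c'+2$ pointwise, we have $\mu(c)\le q^{2s}2^{-n|Z|}\mu(c')$. These preimages have total mass at most

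$$2q^{2s}(1+2^{-n})^{|F|}\mu(c')\le2\exp(3)\,\mu(c')<41\mu(c').$$

In case 2, $\mu(c')=\lambda\mu(c^-)$, and $c$ is determined by $a$ and $u$. There are at most $s$ choices of $a$. There are at most $s$ choices of $u\in\sigma$, each with $\mu(c)\le q\mu(c^-)$. There are at most $2^n$ other choices of $u$, each with $\mu(c)\le2^{-n}\mu(c^-)$. The total is at most $s(sq+1)\mu(c')/\lambda\le\mu(c')$.

**(b)** Let $c\in\mathrm{Cap}(h)$ have a support that does not span some $u$ with $\mathrm{ht}(u)\le h/m^2$. Choose $a$ with $c(a)\ge2b$, and put $c'=c-b\mathbf 1_a+b\mathbf 1_u$. Then $c'$ is a bundle in $\mathrm{Cap}(\gamma h)$, and $\mu(c')=\lambda\mu(c)$. As $a,u\in\operatorname{supp}c'$, each $c'$ has at most $s^2$ preimages. By (a), all such $c$ together have mass at most $s^2N(\gamma h)/\lambda\le N(h)/2$. ∎

### A.2 Proof of Lemma 3.4

We use the following bound (Bellare and Rompel 1994). If $\ell\ge4$ is even and $X$ is a sum of $\ell$-wise independent $[0,1]$-valued variables with $\mathbb EX=E$, then for $A>0$,

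$$\Pr[\,|X-E|\ge A\,]\le8\left(\frac{\ell E+\ell^2}{A^2}\right)^{\ell/2}.$$

A sample of stage $j$ contains $c$ with probability $\min(1,2^j\mu(c))$. Choices within a sample are $\ell$-wise independent, and different samples are independent. This gives (d).

By the Sauer–Shelah lemma, closed halfspaces cut at most $H=((m+1)^n+1)^{n+1}$ subsets out of $\{0,\dots,m\}^n$. So over all $w$ and $h$ there are at most $H$ caps, and at most $H$ sets $\{u\in F:\mathrm{ht}(u)\le h/m^2\}$. Note that $\log H=O(n^2\log n)$.

For (c), choose $j$ with $1/4<2^jN(\gamma h)\le1/2$. This is a stage, since $\lambda\le N(\gamma h)\le\mu_{\rm all}$. By pairwise independence, a given $c\in\mathrm{Cap}(\gamma h)$ is the only sampled member of that cap with probability at least $2^j\mu(c)/2$. By Lemma 3.3, the acceptable bundles have mass at least $N(\gamma h)/84$. Each sample thus succeeds with probability at least $1/672$. There are at most $H^3$ distinct requirements, so some $\rho=O(\log H)$ makes (c) fail with probability below $1/2$.

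Put $B=8\ell$. In (a), either some member of the cap is sampled with certainty, or $E\ge B$ and we take $A=E$. In (b), take $A=C^3B\ge E$. Each failure has probability at most $8\cdot2^{-\ell}$. For some $\ell=O(\log H)$, the union over all caps and samples has probability below $1/2$. ∎

### A.3 Proof of Theorem 3.1

Every element of the support of $c$ has height between 0 and $\mathrm{ht}(c)$. Hence $|w\cdot z_\pi(c)|\le R\,\mathrm{ht}(c)$. After subtracting $Lm\,w\cdot v$, both points $L\bar c\pm z_\pi(c)$ cost at least $(L-R)\,\mathrm{ht}(c)$, and one of them costs at most $L\,\mathrm{ht}(c)$. As $L/(L-R)=\gamma$, we obtain:

$(*)$ If $T$ meets $\mathrm{Cap}(h)$, then $\mathrm{opt}_w(S(T,\pi))$ comes from a bundle in $T\cap\mathrm{Cap}(\gamma h)$.

The *zero probe* $(1,1,1,0)$ has $z_\pi=0$. By Lemma 3.4(d), its optimum at stage $j_1$ is $Lm\,v$. So the lists for $S_K=F$ have at most one element.

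Now fix a set $S(T,\pi)$ of stage $j$ and the optima of all earlier sets. If $2^j\mu_{\rm all}<B$, then $|S(T,\pi)|\le4C^3B$ by Lemma 3.4(b). Assume otherwise. For each element of the list, choose one generic $w$ that puts it there. We bound the number of these weight vectors.

**Locating the optimum.** For each chosen $w$, put

$$h_w=\gamma\cdot\min\{h\ge0:2^jN_w(h)\ge B\}.$$

This is positive, because $2^jN_w(0)=2^j\lambda<2$. By Lemma 3.4(a) and $(*)$, the list element for $w$ comes from $T\cap\mathrm{Cap}_w(h_w)$. Moreover, $2^jN_w(h_w/\gamma^2)<B$. Three applications of Lemma 3.3(a), followed by Lemma 3.4(b), give

$$|T\cap\mathrm{Cap}_w(\gamma h_w)|\le2C^3B.\tag{1}$$

**An earlier sample.** Apply Lemma 3.4(c) with $h=m^2h_w$. It gives a sample $T_w$ and a bundle $c_w\in T_w$. The stage of $T_w$ is below $j$, since $2^jN_w(\gamma h)\ge B$. The bundle $c_w$ has height at most $m^2h_w$, and its support spans all elements of height at most $h_w$. By $(*)$, the optimum of every set $S(T_w,\pi')$ is the cheaper of the points $L\bar c_w\pm z_{\pi'}(c_w)$.

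Group the weight vectors by $T_w$, and let $w,w'$ be in the same group. They have the same optima on all sets $S(T_w,\pi')$. The zero probe gives $\bar c_w=\bar c_{w'}$. The two bundles then have the same $w$-height, so the uniqueness in Lemma 3.4(c) gives $c_w=c_{w'}=:c$. The other probes show that $w\cdot z_{\pi'}(c)$ and $w'\cdot z_{\pi'}(c)$ always have the same sign.

**Comparing heights.** Let $\sigma=\operatorname{supp}c$. Some bundle has the positive height $h_w/\gamma$, so $\sigma$ spans both $v=\mathrm{opt}_w(F)$ and another element. Hence $|\sigma|\ge2$. The probes with $r=0$ show that the whole group orders $\sigma$ in the same way. Let $a_{i'}$ be its lowest and $a_{i''}$ its highest element.

Scale each $w$ in the group so that $w\cdot(a_{i''}-a_{i'})=1$. Then $1\le\mathrm{ht}_w(c)\le m^2h_w$. Put $f_w(x)=w\cdot(x-a_{i'})$. We have $f_w(a_i)\in[0,1]$ and

$$w\cdot z_{(i,i',i'',r)}(c)=Rf_w(a_i)-r.$$

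The signs agree for all $r$, so $f_w$ and $f_{w'}$ differ by at most $1/R$ on $\sigma$. Being affine, they differ by at most $s/R$ on everything that $\sigma$ spans, including $v$. For every spanned $u$, it follows that

$$\mathrm{ht}_w(u)=f_w(u)-f_w(v)\le f_{w'}(u)-f_{w'}(v)+2s/R\le\mathrm{ht}_{w'}(u)+m^{-4}.$$

**Counting.** Let $w$ have the largest $h_w$ in its group, after scaling. If $c'\in\mathrm{Cap}_{w'}(h_{w'})$, then every element of its support has $w'$-height at most $h_{w'}$, and so is spanned by $\sigma$. Therefore

$$\mathrm{ht}_w(c')\le h_{w'}+m^{-3}\le\gamma h_w.$$

All list elements of the group thus come from the set in (1), and there are at most $4C^3B$ of them.

The number of groups is at most the number of samples, which is $I=O(n^4\log^2n)$. So we can take $D=4C^3BI=O(n^7)$. Finally, $m=O(n^3\log^2n)$, so both $K\le Is^3(R+1)+1$ and $W=Lm$ are $O(n^{21})$. ∎

### A.4 Proofs of the Corollaries

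**Corollary 3.5.** Apply Theorem 3.1 to the vertex set of $P$, and put $P'=\sum_{k<K}\operatorname{conv}S_k$. The coordinates of $P+P'$ are at most $KW$. Each of its vertices is uniquely a sum of optima $x_k=\mathrm{opt}_w(S_k)$ for a generic $w$.

Let $Y$ be the set of nonzero vectors $y-x_k$ with $y\in\mathrm{Next}(x_1,\dots,x_{k-1})$. By induction on $k$, a generic $w'$ has the same optima if and only if it is positive on $Y$. Generic vectors are dense, so the normal cone of the vertex is $\{w':w'\cdot z\ge0\text{ for all }z\in Y\}$. Hence $Y$ generates the cone of edges at the vertex, and there are at most $KD$ edges. ∎

**Corollary 3.6.** With a polynomial-time guard, evaluating the program finds a cheapest tour in polynomial time.

For the converse, the probabilities in A.2 are dyadic rationals with polynomially many bits. Each sample can therefore be specified by a polynomial of degree below $\ell$ over a field of size $2^{\mathrm{poly}(n)}$. A bundle is sampled when the value at its code falls below the appropriate threshold. Given these seeds, nonemptiness of a sample and membership in $S_k$ are in the polynomial hierarchy.

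Membership in a list says that some $w$ has prescribed unique minimisers. This is a system of strict linear inequalities with small integer coefficients, so $w$ can be taken to have polynomially many bits. Hence membership in a list is in the hierarchy too, and so is the statement that all lists have at most $D$ elements.

If $\mathrm P=\mathrm{NP}$, prefix search finds seeds with this property and enumerates the lists, in polynomial time. The proof of Theorem 3.2 applies to any such seeds. ∎

### A.5 Short Vectors Are Sparse Measures

An *atom* of a function $\nu$ on a cube is a point where it is nonzero. We call $\nu$ a *sparse measure* if it is integer-valued, has at most $r$ atoms, and its positive values sum to at most $M$. Write $\nu(f)=\sum_x\nu(x)f(x)$, and $\nu_S$ for the marginal of $\nu$ on the coordinates $S$.

**Lemma A.1.** *(a) The minimisers of $\alpha$ over $F$ are the vectors $\chi(x)$.*

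*(b) For each $z\in V\cap\{-M,\dots,M\}^n$ there is a sparse measure $\nu$ with $w_f\cdot z=\nu(f)$ for all $f$ of degree at most $k_0$.*

*Proof.* (a) By the choice of $\alpha$, a minimiser $y$ equals $\sum_x\zeta(x)\chi(x)$ for some real $\zeta$ with total 1. For $|S|\le k$, the values of $\zeta_S$ are coordinates of $y$, so $\zeta_S$ is a point mass. The marginals on single coordinates then define an $x$ with $y=\chi(x)$.

(b) Write $z=\sum_x\zeta(x)\chi(x)$, where $\zeta$ has total 0. For $|S|\le k$, the sum of $\zeta_S$ over any subset of $\{0,1\}^S$ is a coordinate of $z$. Hence $\zeta_S$ is a sparse measure.

Start with $S=\emptyset$. While some set $J$ of at most $k_0$ coordinates gives $\zeta_{S\cup J}$ more atoms than $\zeta_S$, add it to $S$. As $k=(r+1)k_0$, this stops after at most $r$ additions.

Every atom of a marginal extends to at least one atom of each larger marginal. So now, for every $J$ with $|J|\le k_0$, each atom of $\zeta_S$ extends to exactly one atom of $\zeta_{S\cup J}$, with the same value, and there are no other atoms. These extensions agree with the extensions by single coordinates, and thus define points of $\{0,1\}^d$.

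Let $\nu$ put the values of $\zeta_S$ on these points. Then $\nu$ and $\zeta$ have the same marginals on all sets of at most $k_0$ coordinates. Therefore $\nu(f)=\zeta(f)=w_f\cdot z$. ∎

### A.6 Rich Families

We use Hoeffding's inequality and two further results.

- (Frankl and Rödl 1987.) There is a $\delta\in(0,1)$ such that the following holds for large $l$. If $A,A'\subseteq\{0,1\}^l$ and $a\cdot x\ne\lfloor l/4\rfloor$ for all $a\in A$ and $x\in A'$, then $|A||A'|\le2^{(2-\delta)l}$.
- (Bounded differences; McDiarmid 1989.) If two subsets of $\{0,1\}^e$ are at Hamming distance at least $\Delta$, the product of their densities is at most $\exp(-\Delta^2/e)$.

Put $\theta_0=1/2$, $\theta_{i+1}=\delta\theta_i/8$ and $\eta=\theta_r<1/100$. A family of nonzero sparse measures on $\{0,1\}^e$ is *rich* if it has at least $2^{(1-\eta)e}$ members with pairwise disjoint supports.

**Lemma A.2.** *Let $e$ be large, and take at most $2^{e^{0.6}}$ rich families.*

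*(a) There is a product $\Lambda$ of $r$ affine functions that vanishes on an $o(1)$ fraction of the cube, and on the whole support of some member of each family.*

*(b) Suppose that all members have a negative atom. There is a polynomial $g\ge1$ of degree at most $r+2\tau$ such that each family has a member with a negative atom $y$ satisfying $g(y)>Me\,g(x)$ for all its other atoms $x$.*

*Proof.* We may assume that there is at least one family. In each family, keep only the members with disjoint supports.

**(a)** We first claim the following. Given at most $2^{e^{0.6}}$ subsets of the cube, each of size at least $2^{(1-\theta_{i+1})e}$, some affine function has at least $2^{(1-\theta_i)e}$ zeros in each.

Put $l=\lfloor\theta_ie/2\rfloor$, and split the cube into fibres by fixing the last $e-l$ coordinates. A fibre is *heavy* for a set if it contains at least $2^{l-\theta_{i+1}e-1}$ of its points. The other fibres hold at most half of the set, so there are at least $2^{(1-\theta_{i+1})e-1-l}$ heavy fibres.

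Choose $a\in\{0,1\}^l$ uniformly, and consider $a\cdot x-\lfloor l/4\rfloor$ on the first $l$ coordinates. By the Frankl–Rödl theorem, it has no zero among the set's points in a given heavy fibre with probability at most $2^{\theta_{i+1}e+1-\delta l}=2^{-\Omega(e)}$. By Markov's inequality and a union bound, some $a$ gives such a zero in half of the heavy fibres of every set. This proves the claim. Such an $a$ has at least $\lfloor l/4\rfloor$ ones, so the function vanishes on an $O(1/\sqrt e)$ fraction of the cube.

Now list each support as an $r$-tuple, with repetitions if necessary. Apply the claim with $i=r-1$ to the sets of first entries, and keep the members whose first entry is a zero. Continue with $i=r-2$ and the second entries, and so on. After $r$ applications, every family still has a member. Let $\Lambda$ be the product of the $r$ functions.

**(b)** Let $\Pi$ be the set of products of at most $r$ literals $x_i$ or $1-x_i$. Then $|\Pi|\le(2e+1)^r$. Choose independent uniform points $a_\pi$ of the cube for $\pi\in\Pi$, and put

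$$\ell_\pi(x)=e/2-\mathrm{dist}(x,a_\pi),\qquad g=1+\sum_{\pi\in\Pi}\pi\,\ell_\pi^{2\tau}.$$

Fix a family. Each member has a negative atom $y$ and a product that is 1 at $y$ and 0 at its other atoms. Keep the members with the most frequent product $\pi$.

By Hoeffding's and Markov's inequalities, with probability $1-\exp(-\Omega(e^{0.8}))$, at least half of them satisfy $|\ell_{\pi'}|\le e^{0.9}$ at all their atoms, for all $\pi'\ne\pi$. The atoms $y$ of these members form a set of density at least $2^{-e/50}$ that does not depend on $a_\pi$. So $a_\pi$ lies within distance $e/4$ of one of them, except with probability at most $2^{e/50}\exp(-e/16)$.

For that member, $g(y)\ge(e/4)^{2\tau}$, while its other atoms have $g(x)\le1+|\Pi|e^{1.8\tau}$. Since $0.2\tau=r+2$, this suffices for large $e$. A union bound over the families completes the proof. ∎

### A.7 Proof of Proposition 4.3

We minimise a sequence of objectives, each among the minimisers of the previous ones. The remaining elements of $A_\kappa$ are its *survivors*. The first objective is $\alpha$, after which survivors of the same set differ by elements of $V$.

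By Lemma A.1(b), each survivor $y$ has a sparse measure $\nu_y$ such that $w_f\cdot y-\nu_y(f)$ is constant within its set, for each $f$ of degree at most $k_0$. For $A_1$, we use Lemma A.1(a) and take $\nu_{\chi(x)}=\mathbf 1_x$.

**Invariants.** We maintain a subcube $X$ of $\{0,1\}^d$ and a polynomial $Z\ge0$. Initially, $X$ is the whole cube and $Z=1$. Put $U=\{x\in X:Z(x)\ne0\}$. The *trace* of a survivor is the restriction of its measure to $U$. The invariants are:

1. The measures of the survivors of one set agree at every $x\notin X$ with $Z(x)\ne0$.
2. The dimension $e$ of $X$ is $\Theta(d)$, and $Z$ vanishes on an $o(1)$ fraction of $X$.
3. For every $x\in X$, the vector $\chi(x)$ survives in $A_1$.

**A step.** In each step, every set designates a family of nonzero traces, possibly empty. We regard them as sparse measures on $X$. Lemma A.2 applies to the rich families, since $K\le2^{e^{0.6}}$. As specified below, it supplies a polynomial $\Lambda$, a positive polynomial $g$, and at most one *marked* point per set. Put $Z'=Z\Lambda^2$.

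For each family that is not rich, also mark the atoms of a maximal subfamily with disjoint supports. This marks fewer than $r2^{(1-\eta)e}$ points, including an atom of every member of the family.

Partition $X$ into subcubes of dimension $\lfloor\eta e/2\rfloor$. Only an $o(1)$ fraction of them contain a marked point. Choose an unmarked one, $X'$, on which $Z'$ has an $o(1)$ fraction of zeros. The next objective is $w_f$, where

$$f(x)=Z'(x)\,g(x)\,\mathrm{dist}(x,X').$$

Note that $\mathrm{dist}(x,X')$ is affine. By invariant 1, minimising $w_f$ within a set amounts to minimising the value of the trace on $f$.

Before minimising, we perturb $g$ slightly by a polynomial of degree at most $2r$, keeping it positive and preserving the strict inequalities of Lemma A.2(b). Such polynomials can isolate any one of $2r$ points. We can therefore ensure that two measures get different values whenever they differ at a point $x\notin X'$ with $Z'(x)\ne0$. This gives invariant 1 for $X'$ and $Z'$. Invariant 2 holds by the choice of $X'$, and invariant 3 holds because $f\ge0$ vanishes on $X'$.

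**The first $r$ steps remove negative atoms.** Each set designates its traces that have a negative atom. Put $\Lambda=1$, take $g$ from Lemma A.2(b), and mark the atoms $y$ that it provides.

Suppose that the family is rich. We have $\mathrm{dist}(y,X')\ge1$, and all distances within $X$ are at most $e$. So the trace provided by the lemma has a negative value on $f$. Then so does the trace of every survivor that remains, which must therefore have an atom outside $X'$.

If the family is not rich, each of its members has a marked atom. In both cases, every surviving trace with a negative atom loses an atom. After $r$ steps, all traces are nonnegative.

**The next $r$ steps produce zero traces.** Call a set *settled* if it has a survivor with trace zero. As all traces and $f$ are nonnegative, such a survivor is never removed. Each unsettled set designates all its traces. Take $g=1$, before perturbation, and $\Lambda$ from Lemma A.2(a).

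If the family is rich, the trace on whose support $\Lambda$ vanishes has value zero. It survives, and its new trace is zero. Otherwise, every trace loses an atom. After $r$ steps, all sets are settled.

**The weights.** Let $f_1,\dots,f_{2r}$ be the polynomials of the steps, and let $Z$ and $U$ be final. Then $|U|=2^{\Omega(d)}$. For $u\in U$, put $p_u(x)=Z(x)(\mathrm{dist}(x,u)-1/4)$. As $\deg Z\le2r^2$, all these polynomials have degree at most $k_0$. Fix a generic $w^*$, and define

$$w_u=\alpha+\sum_{i=1}^{2r}\xi^iw_{f_i}+\xi^{2r+1}w_{p_u}+\xi^{2r+2}w^*.$$

For small enough $\xi>0$, these vectors and their midpoints are positive and minimise their terms lexicographically on every $A_\kappa$.

For $u\ne u'$, the polynomial $p_u+p_{u'}$ is positive on $U$ and zero wherever $Z$ is. By invariant 1, its minimisers among the survivors are exactly those with trace zero. This set does not depend on $u$ and $u'$, and $w^*$ selects one element of it. This proves (a).

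The polynomial $p_u$ is negative only at $u$. By invariant 3, the unique minimiser of $w_u$ over $F$ is $\chi(u)$. This proves (b). ∎
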